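# Second-Order Efficiency of Calibrated Gibbs Tolerance Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An upper tolerance limit can be read off a Gibbs posterior for a quantile, with the learning rate calibrated by the bootstrap. Simulations have suggested that such limits are shorter than Wilks' order-statistic limits. The two methods agree to first order, and we compare them at the next order. For every smooth population, every content and every confidence level above one half, the fully calibrated limit is asymptotically *longer* than the Wilks limit with the same coverage. With a plug-in learning rate, of the kind proposed only as a starting value for the calibration, the Gibbs limit is *shorter*. The gain and the loss are each worth a multiple of $\sqrt n$ observations, with explicit constants that do not depend on the population. A quadratic formula interpolates between them when the calibration is stopped early. We also find the exact $n^{-1/2}$ term in the coverage of both limits, and a closed-form learning rate that removes this term and keeps the gain.

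## 1 Introduction

An upper tolerance limit should exceed a proportion $\tau$ of a population with confidence $1-\alpha$. The classical nonparametric solution is an order statistic (Wilks, 1941). After randomization it is uniformly most accurate among limits valid for all distributions (Lehmann and Romano, 2005, Section 3.8). A competitor can improve on it only by exploiting some regularity of the population.

Pourmohamad, Richardson and Sansó (2026), henceforth PRS, propose such a competitor. They form a Gibbs posterior (Bissiri et al., 2016) from the check loss and choose its learning rate by the bootstrap calibration of Syring and Martin (2019). Their simulations show near-nominal coverage and smaller limits than Wilks'. Their first-order theory cannot explain this, since both limits have the same limiting distribution. We therefore ask whether the advantage is real, and whether it comes from the posterior or from the calibration.

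The two ingredients turn out to act in opposite directions. The posterior averages neighboring order statistics, which is a gain. The calibration measures the margin needed *above* the sample quantile mainly from the spacings *below* it, which is a loss. We compute both effects and prove that the loss is always the larger. At content 0.90 and confidence 0.95, a plug-in learning rate saves about $1.8\sqrt n$ observations relative to Wilks, whereas full calibration wastes about $2.1\sqrt n$.

That smoothing improves on a sample quantile is well known (Reiss, 1980; Azzalini, 1981; Falk, 1984), and our gain constant has the form found in that literature. The closest precedent for the loss is Falk and Kaufmann (1991). They showed that the ordinary bootstrap interval for a quantile covers less often than the equally long interval with reflected critical points. Hall and Martin (1988) found the $n^{-1/4}$ error of the bootstrap variance of a quantile. Studentized and smoothed bootstrap intervals were analyzed by Hall and Sheather (1988), Janas (1993) and Ho and Lee (2005).

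Those results do not cover a calibrated Gibbs limit, in which the resampled statistic is a nonlinear functional of about $\sqrt n$ spacings and the tuning parameter is defined implicitly. Recent work on learning rates treats first-order validity (Tanaka, 2026) and computation (Sugasawa, 2026). De Leon et al. (2026) shorten two-sided intervals by a different route, changing their placement. We know of no earlier second-order efficiency result for a calibrated Gibbs posterior.

Section 2 defines the two limits and Section 3 the learning rates. Section 4 states the results, Section 5 evaluates the constants and revisits the simulations of PRS, and Section 6 discusses the scope. All proofs are in the Supplementary Material after the references.

## 2 Tolerance Limits and Gibbs Posteriors

Let $Y_1,\dots,Y_n$ be i.i.d. with continuous distribution function $F$. Fix $\tau\in(0,1)$ and $\alpha\in(0,1/2)$, let $Q$ be the $\tau$-quantile of $F$, and put $z=\Phi^{-1}(1-\alpha)$. The coverage of a limit $U$ is $\Pr(U\ge Q)$.

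**Throughout, $F$ has a positive, twice continuously differentiable density $f$ near $Q$.** Write
$$N=\sqrt{n\tau(1-\tau)},\qquad u=\frac{N}{nf(Q)},\qquad \eta^\star=\frac{f(Q)}{\tau(1-\tau)},\qquad \kappa=\frac{\tau(1-\tau)f'(Q)}{f(Q)^2}.$$
The sample quantile is $\hat Q=Y_{(k)}$ with $k=\lceil n\tau\rceil$, and $u$ is its asymptotic standard error. Put $\omega=k-n\tau\in[0,1)$.

### 2.1 Wilks Limits

For real $m\in[1,n]$, the Wilks limit of index $m$ is $Y_{(J)}$, where $J$ is $m$ rounded up or down at random so that $\mathbb EJ=m$. Its coverage is continuous and increasing in $m$ and does not depend on $F$.

Any limit can be made shorter by lowering its coverage, so lengths must be compared at equal coverage. We call a Wilks limit $W$ *matched* to $U$ if their coverages under $F$ differ by $o(n^{-1/2})$.

### 2.2 Gibbs Limits

Let $\rho_\tau(y)=y(\tau-\mathbb 1\{y<0\})$. Under the flat prior used by PRS, the Gibbs posterior has density proportional to
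$$\exp\Big\{-\eta\sum_{i=1}^n\rho_\tau(Y_i-q)\Big\}.$$
The Gibbs limit $U_n(\eta)$ is its $(1-\alpha)$-quantile. PRS show that $\eta^\star$ gives asymptotically correct coverage. As in their theory, all learning rates are truncated to a fixed compact bracket in $(0,\infty)$. We assume that $\eta^\star$ lies in its interior.

## 3 Calibration of the Learning Rate

### 3.1 Full and Partial Calibration

Let $\hat C(\eta)$ be the conditional probability, given the data, that the Gibbs limit of a bootstrap sample is at least $\hat Q$. We treat $\hat C$ and the posterior quantiles as computed without Monte Carlo error. We study three learning rates, each with a *calibration fraction* $\theta$.

* **Full calibration** ($\theta=1$). The rate $\hat\eta$ is any measurable minimizer of $|\hat C(\eta)-(1-\alpha)|$ over the bracket.
* **Plug-in** ($\theta=0$). With $r=\lfloor n^{7/10}\rfloor$, estimate $\eta^\star$ from a spacing (Bloch and Gastwirth, 1968):
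$$\tilde\eta=\frac{2r}{N^2\,(Y_{(k+r)}-Y_{(k-r)})}.$$
* **Partial calibration.** Start at $\eta_0=\tilde\eta$ and make a fixed number $s$ of Robbins–Monro steps $\eta_{j+1}=\eta_j+\delta_j\{\hat C(\eta_j)-(1-\alpha)\}$, with fixed step sizes $\delta_j$. The fraction attached to $\eta_s$ is
$$\theta=1-\prod_{j<s}\Big(1-\frac{\delta_j\,z\,\phi(z)}{2\eta^\star}\Big).\tag{1}$$

### 3.2 The Smoothing Kernel

The results are expressed through the probability density
$$w(y)=\frac{\Phi(y\wedge z)\{1-\Phi(y\vee z)\}}{\phi(z)}.$$
Let $S$ have density $w$ and distribution function $A$. Define
$$e(y)=\mathbb 1\{y>0\}-A(y+z),\qquad D_\theta(y)=\mathbb 1\{y>0\}-A(y)-\theta e(y),$$
$$\Delta(\theta)=\int_{\mathbb R}\big\{D_\theta(y)^2-\operatorname{sign}(y)D_\theta(y)\big\}\,dy.\tag{2}$$
The function $\Delta$ depends only on $\alpha$.

The proofs show that $D_\theta(y)$ is the weight that the margin $U_n-\hat Q$ gives to a sample spacing lying $y$ standard errors above $\hat Q$. The Wilks margin has weight one on $(0,z)$ and zero elsewhere, for which the integrand in (2) vanishes. Fractional weights above $\hat Q$ make the integrand negative, while positive weights below $\hat Q$ make it positive. Under full calibration the weight is $d(y):=D_1(y)=A(y+z)-A(y)$, whose center of mass is zero.

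## 4 Length and Coverage

### 4.1 Length at Equal Coverage

**Theorem 1 (Second-order comparison with Wilks limits).** *Let $U$ be the Gibbs limit with one of the learning rates of Section 3.1, let $\theta$ be its calibration fraction, and let $W$ be a matched Wilks limit. Uniformly in $t\in\mathbb R$,*
$$\Pr(U>Q+tu)-\Pr(W>Q+tu)=\frac{\Delta(\theta)}{2N}\,t\,\phi(t-z)+o(n^{-1/2}).\tag{3}$$
*If also $\mathbb E|Y_1|^{1+\delta}<\infty$ for some $\delta>0$, then*
$$\mathbb EU-\mathbb EW=\frac{z\,\Delta(\theta)}{2nf(Q)}+o(n^{-1}).\tag{4}$$

**Theorem 2 (Calibration reverses the comparison).** *For every $\alpha\in(0,1/2)$,*
$$\Delta(0)=-\int A(1-A)<0<\Delta(1).$$
*The function $\Delta$ is a convex quadratic with exactly one zero $\theta_0$ in $(0,1)$.*

The proofs are in Sections S4 and S5.

To the accuracy of (3), $U-Q$ is distributed as $\{1+\Delta(\theta)/(2N)\}(W-Q)$. The fully calibrated limit is thus more likely than $W$ to overshoot $Q$ by any given number of standard errors. It is also more likely to fall short of $Q$ by that amount. The stretch corresponds to a deficiency of $\Delta(\theta)\sqrt{n/\{\tau(1-\tau)\}}$ observations.

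### 4.2 Coverage

Write $x_-=\max(-x,0)$ and define a second constant depending only on $\alpha$:
$$\gamma=A(z)+\frac{z^2-1}{6}+\frac12\mathbb E(S-z)_-^2-\int e(y)\Big\{z\,d(y)+\frac{y\,d'(y)}{z}\Big\}dy.$$

**Theorem 3 (Leading coverage errors).** *The coverages of $U_n(\hat\eta)$ and $U_n(\tilde\eta)$ equal $1-\alpha+c\,\phi(z)/N+o(n^{-1/2})$, with $c=\hat c$ and $c=\tilde c$ respectively, where*
$$\hat c=\omega+\frac{z^2}{2}(\tau+\kappa)-\gamma,\qquad \tilde c=\frac{z^2-1}{3}\Big(\tau-\frac12+\kappa\Big)-\frac14\mathbb E\{(S-z)|S-z|\}.$$

The proof is in Section S6.

### 4.3 A Corrected Plug-In Rate

The only unknown in $\tilde c$ is $\kappa$. Let $\tilde c_n$ be $\tilde c$ with $\kappa$ replaced by
$$\hat\kappa=-\frac{2N^2}{r}\,\frac{Y_{(k+r)}-2Y_{(k)}+Y_{(k-r)}}{Y_{(k+r)}-Y_{(k-r)}}.$$

**Corollary (Nominal coverage with a shorter limit).** *The Gibbs limit with learning rate $\tilde\eta\exp\{2\tilde c_n/(zN)\}$ has coverage $1-\alpha+o(n^{-1/2})$. The conclusions of Theorem 1 hold for it, with $\theta=0$ and with $W$ the Wilks limit of exact coverage $1-\alpha$.*

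The proof is also in Section S6. The advantage reported by PRS can therefore be attained asymptotically, with no resampling.

## 5 Numerical Values

The table gives the constants by numerical quadrature. No proof depends on these values.

| $1-\alpha$ | $\Delta(0)$ | $\Delta(1)$ | $\theta_0$ | $\gamma$ |
|---|---|---|---|---|
| 0.90 | −0.50 | 0.41 | 0.64 | 1.61 |
| 0.95 | −0.53 | 0.63 | 0.55 | 2.27 |
| 0.99 | −0.60 | 1.10 | 0.45 | 4.00 |

The quantity $\tau+\kappa$ has the sign of the slope of the hazard rate at $Q$. Since $\gamma>1>\omega$ at these three levels, full calibration undercovers in large samples whenever that slope is nonpositive. This includes exponential and Pareto populations. For exponential data with $n=1000$, $\tau=0.9$ and nominal confidence 0.95, the two-term expansion gives coverage 0.925.

The theory also suggests why PRS observed a gain. Their recommended schedule makes 25 steps of size $0.5(1+j)^{-3/4}$, from a starting value tuned to each population. For $\tau=1-\alpha=0.9$, formula (1) gives $\theta\approx0.15$ for their normal population and $\theta\approx0.36$ for their Pareto population. Both values are well below $\theta_0$.

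Their reported learning rates point the same way. Section S3 shows that
$$\sqrt N\,(\eta/\eta^\star-1)\ \Rightarrow\ \mathcal N\Big(0,\ \frac{4\theta^2}{z^2}\int e^2\Big).\tag{5}$$
At $n=22$ this indicates a relative standard deviation near 77% under full calibration. Their supplementary tables show 6% and 25%. This reading is only suggestive, because $n=22$ is small and their starting value is not $\tilde\eta$.

## 6 Discussion

The Gibbs posterior does extract information that a single order statistic misses, but solving the bootstrap calibration equation gives up more than it gains. For one-sided limits, a plug-in rate is better used as the final answer than as a starting value. We do not claim that it is optimal, since wider smoothing can gain more under the same assumptions (Falk, 1984).

The results hold for each fixed smooth $F$ and fixed $\tau$, and they are not distribution-free guarantees. We have not treated two-sided intervals, or the extreme regime in which $n(1-\tau)$ stays bounded.

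---

# Supplementary Material

Put $\varepsilon=N^{-1/2}$ and $\ell=\log n$. The symbol $\tilde O(x)$ means $O(x\ell^C)$ for some constant $C$. Estimates for random quantities hold with nonrandom bounds outside an event whose probability is $O(n^{-c})$ for every $c$. Such events do not affect the expectations of polynomially bounded variables.

We replace $\eta$ by $a=z(\eta^\star/\eta)^{1/2}$. It ranges over a compact interval $\mathcal A\subset(0,\infty)$ with $z$ in its interior. All estimates are uniform over $\mathcal A$.

We use the classical binomial expansion (Uspensky, 1937, Chapter VII). Let $s^2=mp(1-p)$, $y=(x-mp)/s$ and $\psi(x)=\frac12-(x-\lfloor x\rfloor)$. Uniformly in real $x$ and in $p$ bounded away from 0 and 1,
$$\Pr\{\mathrm{Bin}(m,p)\le x\}=\Phi(y)+\frac{\phi(y)}{s}\Big\{\frac{(1-2p)(1-y^2)}{6}+\psi(x)\Big\}+O(m^{-1}).\tag{6}$$

## S1 Expansion of the Posterior

The *profile* of a distribution function $G$ at a point $q$, and its *deviation*, are
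$$g(x)=\frac nN\{G(q+ux)-\tau\},\qquad h(x)=\{g(x)-x\}\mathbb 1\{|x|\le\ell\}.$$
If $G$ is the empirical distribution of a sample of size $n$, the derivative of the cumulative check loss is $nG-n\tau$. Since $\eta^\star Nu=1$, the posterior density in the coordinate $x$ is then proportional to $\exp\{-(z/a)^2\int_0^xg\}$.

For any bounded measurable $h$, let $H(x)=\int_0^xh$, and let $\pi_{a,h}$ be the density proportional to $\exp\{-(z/a)^2(x^2/2+H(x))\}$. Let $X(a,h)$ be its $(1-\alpha)$-quantile. Adding a constant $b$ to $h$ tilts this density exponentially, so $X(a,h+b)$ decreases strictly in $b$. Let $T(a,h)$ be the value of $b$ at which it is zero.

Write $\|h\|$ for the supremum norm and $|h|_1=\int|h(x)|\exp(-|x|)\,dx$. Call a bilinear form $B$ *tame* if $|B[h,h']|\le C|h|_1|h'|_1$. Put $w_a(x)=(z/a)w(xz/a)$.

**Lemma 1.** (i) *As $\|h\|\to0$,*
$$X(a,h)=a+X_1^a[h]+X_2^a[h,h]+O(\|h\|^3),\qquad X_1^a[h]=-\int w_a(x)h(x)\,dx,$$
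$$T(a,h)=a+T_1^a[h]+T_2^a[h,h]+O(\|h\|^3),\qquad T_1^a[h]=-\int w_a(x+a)h(x)\,dx.$$
*The forms $X_2^a,T_2^a$ are tame, and are Lipschitz in $a$ as forms for the supremum norm. The map $T$ is smooth near $\mathcal A\times\{0\}$.*

(ii) *Suppose a sample has profile $x+b+h(x)$ on $[-\ell,\ell]$ at $q$, where $\|h\|=\tilde O(\varepsilon)$ and $b$ is any constant. For large $n$, its Gibbs limit is at least $q$ if $b\le T(a,h)-1/n$, and is less than $q$ if $b\ge T(a,h)+1/n$. If $b=0$, the limit equals $q+u\{X(a,h)+O(1/n)\}$.*

*Proof.* (i) We have $|H(x)|\le|x|\,\|h\|$. Expanding the exponential under the Gaussian weight shows that $\pi_{a,h}(a)$ and $\int_{-\infty}^a\pi_{a,h}$ are analytic in $h$. Hence $v=X(a,h)-a=O(\|h\|)$. Since $\pi_{a,h}'=-(z/a)^2(x+h)\pi_{a,h}$ almost everywhere,
$$1-\alpha=\int_{-\infty}^a\pi_{a,h}+v\,\pi_{a,h}(a)+\tfrac12v^2\pi_{a,0}'(a)+O(\|h\|^3).$$
Solving for $v$ gives the expansion of $X$. For $a=z$ and $\xi$ standard normal, the linear term is
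$$\frac{\operatorname{Cov}(\mathbb 1\{\xi\le z\},H(\xi))}{\phi(z)}=\int h(x)\frac{\operatorname{Cov}(\mathbb 1\{\xi\le z\},\mathbb 1\{\xi>x\})}{\phi(z)}\,dx=-\int wh.$$
Other values of $a$ follow by rescaling. This covariance identity also holds for $h=1,x,x^2$, which gives
$$\int w=1,\qquad \mathbb ES=\frac z2,\qquad \mathbb ES^2=\mathbb E(S-z)^2=\frac{z^2+2}3.$$

The equation $\int_0^\infty\pi_{a,h+b}=\alpha$ is analytic in $(a,h,b)$ and has nonzero derivative in $b$. The implicit function theorem gives the statements about $T$. Its kernel is shifted because $\pi_{a,b}$ is centered at $-a$ when $b=a$.

Both quadratic terms are built from $H(a)$ and from Gaussian integrals of $H$ and $H^2$, with polynomial weights, over half-lines. This gives the Lipschitz property. Tameness follows from $|H(x)|\le\exp(|x|)\,|h|_1$.

(ii) Let $g$ be the profile and $b'$ a bounded constant. Because $g$ is nondecreasing, the density with profile $g-b+b'$ gives mass $O(\exp(-c\ell^2))$ to $|x|>\ell$. So does $\pi_{a,h+b'}$, and the two densities are proportional on $[-\ell,\ell]$. Taking $b'=b=0$ proves the last claim.

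For $b'=T(a,h)\mp1/n$, the mass of $(0,\infty)$ under $\pi_{a,h+b'}$ is above or below $\alpha$, respectively, by at least $c/n$. Monotonicity under exponential tilting proves the other claims. ∎

We also need a moment formula. Let $I=(-\ell,\ell]$, and put
$$\chi_y(x)=\mathbb 1\{y\le x\}-\mathbb 1\{y\le0\},\qquad \operatorname{tr}B=\int B[\chi_y,\chi_y]\,dy.$$
Suppose that at most $n$ independent points $y_i$ each fall in $I$ with probability $\tilde O(N/n)$. Suppose their total intensity on $I$ is $N\,dg$, where $g(x)-x=\tilde O(\varepsilon)$. Let $h'=N^{-1}\sum_i(\chi_{y_i}-\mathbb E\chi_{y_i})$, restricted to $[-\ell,\ell]$. This function depends only on the points in $I$. For tame $B$,
$$\|h'\|=\tilde O(\varepsilon),\qquad \mathbb EB[h',h']=\varepsilon^2\operatorname{tr}B+o(\varepsilon^2).\tag{7}$$
The first bound follows from Bernstein's inequality on a grid and monotonicity of the counts. For the second, independence gives $\varepsilon^2\int_IB[\chi_y,\chi_y]\,dg(y)+\tilde O(1/n)$. By tameness, the integrand decays exponentially and has bounded variation. Integration by parts therefore replaces $dg$ by $dy$, changing the integral by $\tilde O(\varepsilon)$.

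## S2 Coverage under a Nearly Uniform Population

The next lemma applies both to smooth populations and to the empirical distribution.

**Lemma 2.** *Suppose $G$ has no atom heavier than $1/n$, and its deviation at $q$ satisfies $\|h\|=\tilde O(\varepsilon)$. The Gibbs limit computed from $n$ independent draws from $G$ is at least $q$ with probability*
$$\Phi\{T(a,h)+\varepsilon^2p(a)\}+o(\varepsilon^2),$$
*uniformly in such $(G,q)$. The function $p$ is continuous and depends only on $(\tau,\alpha)$. Moreover,*
$$p(z)=\frac{(1-2\tau)(1-z^2)}6+\operatorname{tr}T_2^z-\frac z2\int e^2+z\,\mathbb E\rho_\tau(S-z),\tag{8}$$
$$p(z)=-\frac{\tau(z^2+2)}6+\frac12\mathbb E(S-z)_-^2.\tag{9}$$

*Proof.* **Step 1: conditioning.** Write the draws as $q+uy_i$, and let $K=\#\{i:y_i\le0\}$. On $[-\ell,\ell]$ the sample profile is $x+b+h+h'$, where $b=\{K-nG(q)\}/N$ and $h'$ is as in (7).

Put $T=T(a,h)$ and $T'=T(a,h+h')$. By Lemma 1(ii), it suffices to expand $\Pr(b\le T'\pm1/n)$.

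Condition on the draws in $I$, which determine $T'$. Let $M_-$ and $M_+$ count the draws in $(-\ell,0]$ and $(0,\ell]$. Their means are $\bar M_\pm=N\ell+\tilde O(\sqrt N)$. Conditionally, $K-M_-$ is binomial with $n-M_--M_+$ trials and success probability
$$p_0=\frac{nG(q)-\bar M_-}{n-\bar M_--\bar M_+}=\tau+\tilde O(\varepsilon^2).$$
Using $N/n=\varepsilon^2\tau(1-\tau)$, the conditional mean and variance of $b$ are
$$\bar b=\frac{(1-p_0)(M_--\bar M_-)-p_0(M_+-\bar M_+)}N\qquad\text{and}\qquad 1-\varepsilon^2\ell\nu+\tilde O(\varepsilon^3),$$
where $\nu=\tau^2+(1-\tau)^2$. Let $V=T'-T-\bar b=\tilde O(\varepsilon)$. By (6) and Taylor's formula, the conditional probability is
$$\Phi(T)+\phi(T)\Big\{V-\frac T2(V^2-\varepsilon^2\ell\nu)\Big\}+\varepsilon^2\phi(a)\Big\{\frac{(1-2\tau)(1-a^2)}6+\psi(NT'+c_n)\Big\}+o(\varepsilon^2),\tag{10}$$
where $c_n=nG(q)\pm N/n$ is nonrandom.

**Step 2: moments.** Expanding $T$ about $h$ gives
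$$V=\partial_hT(a,h)[h']-\bar b+T_2^a[h',h']+\tilde O(\varepsilon^3).$$
The first two terms have mean zero, so (7) gives $\mathbb EV=\varepsilon^2\operatorname{tr}T_2^a+o(\varepsilon^2)$.

Let $e_a(y)=-T_1^a[\chi_y]=\mathbb 1\{y>0\}-A(z+yz/a)$. Up to $\tilde O(\varepsilon^2)$, $V$ is $N^{-1}$ times the centered sum of $\tau-\mathbb 1\{y_i\le0\}-e_a(y_i)$ over the draws in $I$. The calculation behind (7) gives
$$\mathbb EV^2=\varepsilon^2\Big\{\ell\nu+\int e_a^2-2\int e_a(y)(\tau-\mathbb 1\{y\le0\})\,dy\Big\}+o(\varepsilon^2).$$
The terms in $\ell$ cancel in the expectation of (10). At $a=z$ the last integral equals $\mathbb E\rho_\tau(S-z)$. This proves the expansion and (8), provided that $\mathbb E\psi(NT'+c_n)\to0$.

**Step 3: the lattice term.** By Weyl's criterion, it suffices to show that $\mathbb E\exp(2\pi\mathrm ijNT')\to0$ uniformly, for each fixed integer $j\ge1$. On $(0,\infty)$ the function $e_a$ is positive and tends to zero. We can thus choose $y_*>0$ and $c>0$ such that $c\le je_a\le1/2$ on $[y_*,y_*+1]$ for all $a\in\mathcal A$.

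Because atoms weigh at most $1/n$, this interval contains an interval $I_0$ in which the expected number of draws lies in $[\ell,\ell+1]$. Write $h'=h''+N^{-1}\sum_{y_i\in I_0}\chi_{y_i}$ on $[-\ell,\ell]$, where $h''$ depends only on the draws in $I\setminus I_0$. There are $\tilde O(1)$ draws in $I_0$, so smoothness of $T$ gives
$$NT'=NT(a,h+h'')-\sum_{y_i\in I_0}e_a(y_i)+\tilde O(\varepsilon).$$
Given the draws in $I\setminus I_0$, the remaining $n'=n\{1+o(1)\}$ draws are i.i.d., with some law $G'$ for which $G'(I_0)\sim\ell/n$. The conditional characteristic function of the sum at $2\pi j$ has modulus
$$\Big|1-\int_{I_0}\{1-\exp(2\pi\mathrm ije_a)\}\,dG'\Big|^{n'}\le\exp(-c'\ell)\to0.$$

**Step 4: the value of $p(z)$.** Take $q=0$ and $a=z$, and let $G$ have density $\eta^\star\tau(1-\tau)\exp\{-\eta^\star\rho_\tau(y)\}$. The Gibbs posterior is now the ordinary flat-prior posterior in a correctly specified location model. Its coverage is therefore exactly $1-\alpha$ (Pitman, 1939).

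Here $h(x)=-\varepsilon^2x\rho_\tau(x)/2+\tilde O(\varepsilon^4)$ on $[-\ell,\ell]$. The expansion just proved forces $p(z)=-\frac12\mathbb E\{(S-z)\rho_\tau(S-z)\}$, which is (9). ∎

The deviation of $F$ at $Q$ is $\varepsilon^2\kappa x^2/2+\tilde O(\varepsilon^4)$ on $[-\ell,\ell]$. Lemma 2 therefore gives
$$\Pr\{U_n(\eta^\star)\ge Q\}=1-\alpha+\varepsilon^2\phi(z)\{p(z)-\kappa(z^2+2)/6\}+o(\varepsilon^2).\tag{11}$$

## S3 Expansion of the Learning Rates

**Separating the spacings from the sample quantile.** Let $Z=(\hat Q-Q)/u=\tilde O(1)$, $\hat p=F(\hat Q)$ and $x_i=(Y_{(i)}-\hat Q)/u$. Define $y_k=0$ and
$$y_i=\frac nN\{F(Y_{(i)})-\hat p\}\times\begin{cases}(1-\tau)/(1-\hat p),&i>k,\\ \tau/\hat p,&i<k.\end{cases}$$
By the Markov property of order statistics, $(y_i)$ is independent of $Z$. Apart from $y_k$, it consists of two independent ordered uniform samples: $k-1$ points on $(-n\tau/N,0)$ and $n-k$ points on $(0,n(1-\tau)/N)$.

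We have $\hat p=\tau+\varepsilon^2\tau(1-\tau)Z+\tilde O(\varepsilon^4)$. Taylor expansion of $F^{-1}$ gives, uniformly for $|y_i|\le2r/N$,
$$x_i=y_i-\varepsilon^2R(y_i)+\tilde O\{\varepsilon^4|y_i|(1+y_i^2)\},\qquad R(y)=Z\{\rho_\tau(y)+\kappa y\}+\frac{\kappa y^2}2.\tag{12}$$

From now on, $h$ is the deviation of the empirical distribution at $\hat Q$. Thus $h(x)=(\#\{x_i\le x\}-n\tau)/N-x$ on $[-\ell,\ell]$. Let $h_0$ be the same function formed from the $y_i$. On $[-\ell,\ell]$,
$$\mathbb Eh_0(x)=\varepsilon^2(\omega-\mathbb 1\{x<0\})+\tilde O(1/n),$$
and (7) applies to $h_0-\mathbb Eh_0$. The supremum bound in (7) holds equally on $[-2\ell,2\ell]$.

By (12), each of the $\tilde O(N)$ points in that window moves by $\tilde O(\varepsilon^2)$. Hence $\|h\|=\tilde O(\varepsilon)$ and $|h-h_0|_1=\tilde O(\varepsilon^2)$. For tame $B$, and for $v=w$ or $v=w(\cdot+z)$, it follows that
$$B[h,h]=B[h_0,h_0]+\tilde O(\varepsilon^3),\qquad \int vh=\int vh_0+\varepsilon^2\int vR+\tilde O(\varepsilon^3).\tag{13}$$
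For the second formula, write $\int v(h-h_0)=N^{-1}\sum_i\int_{x_i}^{y_i}v$, up to negligible tails. Then use (12) and the Lipschitz property of $v$, and replace the sum by an integral as in (7).

**The plug-in rate.** Let $\tilde a$ correspond to $\tilde\eta$, and put $\zeta=\tilde a-z$. We have $(\tilde a/z)^2=N(x_{k+r}-x_{k-r})/(2r)$ and $y_{k\pm r}=\pm(r/N)\{1+\tilde O(r^{-1/2})\}$. Thus (12) gives
$$\zeta=\zeta_0-\frac{z\varepsilon^2}2\Big(\tau-\frac12+\kappa\Big)Z+o(\varepsilon^2),\qquad \zeta_0=\frac z2\Big\{\frac{N(y_{k+r}-y_{k-r})}{2r}-1\Big\}.\tag{14}$$
Here $\zeta_0$ is independent of $Z$, $\mathbb E\zeta_0=O(1/n)$ and $\zeta_0=\tilde O(n^{-7/20})$. In particular, $\zeta^2$ and $\zeta\|h\|$ are $o(\varepsilon^2)$. Applying (12) to $x_{k+r}+x_{k-r}$ gives $\hat\kappa=\kappa+\tilde O(n^{-1/20})$.

**Full calibration.** We drop the superscript $a$ when $a=z$. Put $L=-T_1$, and let $\dot T,\dot X$ be the derivatives of $T_1^a,X_1^a$ at $a=z$. The kernels of $T_1^a$ and $X_1^a$ have Lipschitz derivatives in $a$ as elements of $L^1$. Directly from the definitions,
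$$L[\chi_y]=e(y),\qquad X_1[\chi_y]=-D_0(y),\qquad (\dot X-\dot T)[\chi_y]=y\,d'(y)/z.\tag{15}$$

Lemma 2, applied conditionally to the empirical distribution, gives
$$\hat C(\eta)=\Phi\{T(a,h)+\varepsilon^2p(a)\}+o(\varepsilon^2)\quad\text{uniformly in }a.\tag{16}$$
The expression in braces is continuous in $a$ and equals $a+\tilde O(\varepsilon)$, so it takes the value $z$. Every minimizer of $|\hat C-(1-\alpha)|$ therefore makes it $z+o(\varepsilon^2)$. Solving by Lemma 1 gives
$$\hat a=z+L[h]-L[h]\dot T[h]-T_2[h,h]-\varepsilon^2p(z)+o(\varepsilon^2).\tag{17}$$

**A common form.** Each learning rate of Section 3.1 satisfies
$$a=z+\lambda\zeta+\theta L[h]+B[h,h]+c_0\varepsilon^2+o(\varepsilon^2),\tag{18}$$
with $\lambda=1-\theta$, a fixed tame form $B$ and a constant $c_0$. This is clear for $\tilde a$ and $\hat a$.

For partial calibration we use induction. If $a_j$ has this form, (16) gives
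$$\hat C(\eta_j)-(1-\alpha)=\phi(z)(a_j-z-L[h])+B'[h,h]+c'\varepsilon^2+o(\varepsilon^2),$$
with $B'$ tame. Since $da/d\eta=-z/(2\eta^\star)$ at $\eta^\star$, one step multiplies $a_j-z-L[h]$ by $1-\delta_jz\phi(z)/(2\eta^\star)$, up to second-order terms of the same kind. The truncation to the bracket is inactive for large $n$. This proves (18) with $\theta$ as in (1).

The fixed rate $\eta^\star$ also has the form (18), with $\lambda=\theta=c_0=0$ and $B=0$.

Finally, (13) and (18) give $a-z=\theta L[h_0]+o(\varepsilon)$. The Lindeberg theorem and (15) now yield (5).

## S4 Proof of Theorem 1

**A common representation.** We show that both the Gibbs limit and the Wilks limit can be written as
$$Q+u\{z+(1+\beta\varepsilon^2)Z+V+o(\varepsilon^2)\}.\tag{19}$$
Here $V=\tilde O(\varepsilon)$ is polynomially bounded and independent of $Z$. Its moments are $\mathbb EV=\mu\varepsilon^2+o(\varepsilon^2)$ and $\mathbb EV^2=\sigma^2\varepsilon^2+o(\varepsilon^2)$, where $\mu$ may depend on $n$ but is bounded.

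For the Gibbs limit, Lemma 1 gives
$$(U-Q)/u=Z+a+X_1[h]+(a-z)\dot X[h]+X_2[h,h]+o(\varepsilon^2).$$
Put $\Lambda=\theta L+X_1$ and $\tilde B=B+\theta L\dot X+X_2$. Substituting (18), (13) and (14) yields (19), with
$$V=\lambda\zeta_0+\Lambda[h_0]+\tilde B[h_0,h_0]+\varepsilon^2\{c_0+(\theta-1)\kappa(z^2+2)/6\}.$$
By (15), $\Lambda[\chi_y]=-D_\theta(y)$. Formula (7) then gives
$$\begin{aligned}\sigma^2&=\int D_\theta^2,\\ \mu&=\Lambda[\omega-\mathbb 1\{x<0\}]+\operatorname{tr}\tilde B+c_0+(\theta-1)\kappa(z^2+2)/6,\\ \beta&=\theta\,\mathbb E\rho_\tau(S-z)-\mathbb E\rho_\tau(S)-\frac{(1+\theta)\kappa z}2-\frac{\lambda z}2\Big(\tau-\frac12+\kappa\Big).\end{aligned}\tag{20}$$

For a Wilks limit of index $m=k+zN+O(1)$, we have $(W-Q)/u=Z+x_J$. Formula (12) and the first two moments of a uniform order statistic give (19), with $V=y_J-z-\varepsilon^2\kappa z^2/2$ and
$$\sigma_W^2=z,\qquad \mu_W=m-k-zN-\kappa z^2/2,\qquad \beta_W=-(\tau+\kappa)z.$$

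Now take $\lambda=1-\theta$. We have $\rho_\tau(x)=\tau x+x_-$ and $\int_{-\infty}^0D_\theta=\theta\,\mathbb E(S-z)_--\mathbb ES_-$. Hence
$$\beta-\beta_W=\int_{-\infty}^0D_\theta+\frac{(1-\theta)z}4.$$
Since $\int D_\theta=(1+\theta)z/2$, we obtain
$$(2\beta+\sigma^2)-(2\beta_W+\sigma_W^2)=\int D_\theta^2+2\int_{-\infty}^0D_\theta-\int D_\theta=\Delta(\theta).\tag{21}$$
Both $\tau$ and $\kappa$ have cancelled.

**Distribution functions.** Apply (6) to $\Pr(Z\le y)=\Pr\{\mathrm{Bin}(n,F(Q+uy))\ge k\}$ for $|y|\le\ell$, and use monotonicity elsewhere. This gives
$$\Pr(Z\le y)=\Phi(y)+\varepsilon^2\phi(y)P_n(y)+o(\varepsilon^2)$$
uniformly in $y$, where $P_n$ is a quadratic with bounded coefficients.

Condition on $V$ in (19), evaluate this expansion at $(t-z-V)/(1+\beta\varepsilon^2)$, and expand to second order. Uniformly in $t$,
$$\Pr(U>Q+tu)=\Pr(Z>t-z)+\varepsilon^2\phi(t-z)\Big\{\mu+\frac{t-z}2(2\beta+\sigma^2)\Big\}+o(\varepsilon^2).\tag{22}$$
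The same formula holds with $\ge$ in place of $>$, and it holds for $W$ with its own constants.

Take $t=0$. Since Wilks coverage increases with $m$, (22) shows that a matched index satisfies $m=k+zN+O(1)$. Equating the coverages and using (21) then gives
$$\mu-\mu_W=z\Delta(\theta)/2+o(1).\tag{23}$$
Subtracting the two versions of (22) proves (3).

**Means.** Beyond the sample range, the posterior has exponential tails with rate at least a constant times $n$. So $|U|$ and $|W|$ are at most $\max_i|Y_i|+O(1)$. By Hölder's inequality and the moment assumption, the exceptional events contribute $O(n^{-c})$ to the means, for every $c$.

The expansion for $Z$ gives $\mathbb EZ=o(1)$. Taking expectations in (19), we find $\mathbb EU-\mathbb EW=u\varepsilon^2\{\mu-\mu_W+o(1)\}$. Since $u\varepsilon^2=1/\{nf(Q)\}$, (23) proves (4). ∎

## S5 Proof of Theorem 2

For $\theta=0$, the integrand in (2) equals $-A(1-A)$ on both half-lines. The coefficient of $\theta^2$ in $\Delta$ is $\int e^2>0$. It remains to prove that $\int d^2>\Gamma$, where
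$$\Gamma=\int\operatorname{sign}(y)\,d(y)\,dy=z-2\int_0^zA(t)\,dt.$$

The function $d/z$ is the density of $S$ minus an independent uniform variable on $(0,z)$. Its variance is therefore $(z^2+4)/6$. A density with variance $v$ has squared $L^2$ norm at least $3/(5\sqrt{5v})$ (Hodges and Lehmann, 1956). Hence
$$\int d^2\ge\frac{0.657\,z^2}{\sqrt{z^2+4}}.\tag{24}$$

Let $\mathcal H(z)=\phi(z)/\{1-\Phi(z)\}$. This function is increasing and convex (Sampford, 1953), with $\mathcal H(0)=2\phi(0)$ and $1.68<\mathcal H(1.2)<1.69$. For $t\le z$,
$$A(t)=\frac{t\Phi(t)+\phi(t)}{\mathcal H(z)}\ge\frac{\phi(0)+t/2}{\mathcal H(z)},$$
because the convex numerator lies above its tangent at zero.

*Case $z\le1.2$.* Convexity gives $\mathcal H(z)\le2\phi(0)+3z/4$. Therefore
$$\Gamma\le z\Big\{1-\frac{2\phi(0)+z/2}{2\phi(0)+3z/4}\Big\}=\frac{z^2}{8\phi(0)+3z}<\frac{0.657\,z^2}{2+z}\le\int d^2.$$

*Case $z>1.2$.* We have $\int_0^zA=\mathbb E(S-z)_--\mathbb ES_-\ge z/2-\mathbb ES_-$. Also $\mathbb ES_-=\int_{-\infty}^0A=1/\{4\mathcal H(z)\}$. Thus $\Gamma\le1/\{2\mathcal H(z)\}<0.3$. The right side of (24) is increasing in $z$ and exceeds $0.4$ at $z=1.2$. ∎

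## S6 Proofs of Theorem 3 and the Corollary

Let $\mu_\star,\beta_\star,\sigma_\star^2$ be the constants (20) for the fixed rate $\eta^\star$. By (11) and (22), any rate of the form (18) has coverage $1-\alpha+c\,\varepsilon^2\phi(z)+o(\varepsilon^2)$, where
$$c=p(z)-\frac{\kappa(z^2+2)}6+(\mu-\mu_\star)-z(\beta-\beta_\star)-\frac z2(\sigma^2-\sigma_\star^2).\tag{25}$$

**Plug-in.** Only $\beta$ changes, with $\beta-\beta_\star=-\frac z2(\tau-\frac12+\kappa)$. Formula (9) can be rewritten as
$$p(z)=-\Big(\tau-\frac12\Big)\frac{z^2+2}6-\frac14\mathbb E\{(S-z)|S-z|\}.$$
Substitution in (25) gives $c=\tilde c$.

**Full calibration.** By (17), we have $\theta=1$, $\lambda=0$, $B=-L\dot T-T_2$ and $c_0=-p(z)$. Using (15), (20) and $D_0=d+e$,
$$\begin{aligned}\mu-\mu_\star&=\omega-A(z)-\operatorname{tr}T_2+\frac1z\int y\,d'(y)e(y)\,dy-p(z)+\frac{\kappa(z^2+2)}6,\\ \beta-\beta_\star&=\mathbb E\rho_\tau(S-z)-\frac{\kappa z}2,\\ \sigma^2-\sigma_\star^2&=-\int e^2-2\int e(y)d(y)\,dy.\end{aligned}$$
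Insert these in (25) and eliminate $\operatorname{tr}T_2$ by (8). This leaves
$$c=\omega-A(z)+\frac{\kappa z^2}2+\int e(y)\Big\{z\,d(y)+\frac{y\,d'(y)}z\Big\}dy+\frac{(1-2\tau)(1-z^2)}6-p(z).$$
By (9), the last two terms sum to $\tau z^2/2-(z^2-1)/6-\frac12\mathbb E(S-z)_-^2$. Hence $c=\hat c$, which proves Theorem 3.

**The corrected rate.** Since $\hat\kappa=\kappa+o(1)$, the corrected rate corresponds to $a=\tilde a-\tilde c\,\varepsilon^2+o(\varepsilon^2)$. This is (18) with $\theta=0$, $\lambda=1$, $B=0$ and $c_0=-\tilde c$. Formula (25) now gives $c=0$. The Wilks limit of exact coverage $1-\alpha$ is therefore matched to this Gibbs limit, and Section S4 applies unchanged. ∎
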